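# What Joint Marginals Still Miss: Sharp Query Gaps for Fixed-Source Backdoor Recovery with Unique Triggers

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional backdoor recovery, a defender queries one of $H$ known victim models until it can name a working trigger. Hwang and Seok (2026) showed that two families can share all attack success rates and all single-query response marginals, yet need $\log_2(2H/3)$ and $H/3-1$ queries. In their singleton-source model, we study how large the gap can be when the *joint* responses to every $k$ queries also have the same distribution under a uniform victim. For every $k$, we construct such families with three labels and, for infinitely many $H$, exact zero-error budgets $\log_2H$ and $H/2^k$. If each victim has one working trigger and $k2^k=o(H)$, the largest possible gap at any fixed failure probability $\delta<1$ is $(1-\delta+o(1))H/2^{k-1}$. This gap is reached while the easier family needs at most $(1+o(1))\log_2H$ queries. In particular, the constant $1/3$ improves to the optimal constant $1$. If victims may have several working triggers, a zero-error gap of $H-o(H)$ survives even pairwise matching, but no gap exceeds $\lceil 8kH/2^k\rceil$. In this model, a logarithmic versus linear separation is therefore possible exactly when $k$ stays bounded.

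## 1 Introduction

Trigger inversion searches for an input transformation that sends a suspicious classifier to a target class (Wang et al., 2019). The search may have access only to predicted labels (Guo et al., 2022), and it may find a working pattern other than the planted one (Abad et al., 2026). Hwang and Seok (2026) formalized this task as functional backdoor recovery and studied its optimal worst-case query budget.

Their main theorem concerns two families of $H$ victims, FAST and SLOW. The families have the same attack success rate (ASR) for every victim and candidate. Under a uniform victim, each individual query also has the same response distribution in both. Their zero-error budgets are nevertheless $\log_2(2H/3)$ and $H/3-1$ for $H=3\cdot2^{n-1}$ and $n\ge3$. To our knowledge, this is the strongest previous separation of its kind.

Those two families can be told apart by the joint responses to two queries. One might therefore hope that pairwise statistics, or statistics of some higher fixed order, suffice to predict the budget. We ask how far apart two budgets can be when all joint response distributions of order $k$ agree.

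**Our contributions.** We use the model of the earlier theorem: the source distribution is a singleton, and every candidate can be queried.

- We give a separation for every order $k$, with exact zero-error budgets for infinitely many $H$. It uses three labels, which is the minimum; the earlier construction uses five. At $k=1$, the SLOW budget rises from $H/3-1$ to $H-o(H)$, and this can be achieved with the original bijection between victims and candidates (Theorem 1 and Proposition 1).

- We prove a converse. When each victim has one working trigger and $k2^k=o(H)$, it matches our construction, including the leading constant. The largest gap is $(1-\delta+o(1))H/2^{k-1}$ for every fixed failure probability $\delta<1$ (Theorem 2 and Corollary 1).

- When victims may have several working triggers, we double the attainable gap for $k\ge2$ in the same range, and bound every gap by $\lceil8kH/2^k\rceil$. Hence logarithmic and linear budgets can coexist if and only if $k$ is bounded (Proposition 2 and Corollary 2).

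Thus no fixed order of response statistics determines the growth rate of the budget. Any order tending to infinity determines the budget up to an additive $o(H)$.

## 2 Related Work

**Functional recovery and decision regions.** The model, the comparison of a FAST and a SLOW family, and the counting method for the query lower bounds come from Hwang and Seok (2026). Recovery is an instance of decision region determination (Javdani et al., 2014). Golovin et al. (2010) and Chen et al. (2017) give instances on which greedy information-based policies are far from optimal. Our bounds compare the optimal policies of two instances.

**Bounded indistinguishability and secret sharing.** Distributions that agree on every $k$ coordinates are called $k$-wise indistinguishable (Bogdanov et al., 2016). Our construction uses two patterns from the visual secret sharing schemes of Naor and Shamir (1994): even versus odd parity, and an identity matrix versus a single all-ones column. We use these patterns to decide which victims disclose the address of their trigger.

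**Trades and null designs.** The difference of two multisets with equal marginals of order $t$ is a trade, or null design. A nonzero trade has volume at least $2^t$ (Frankl and Pach, 1983; H. L. Hwang, 1986), and this fact drives our converse for unique triggers. Ghorbani et al. (2018) study the affine rank of trades of small volume. For general success sets we need a rough rank estimate at every volume. We derive it from a standard divisibility property of character sums, familiar from divisible codes (Ward, 1981), and from random linear hashing. The argument grows a subspace while tracking its occupied cosets, an idea used by Sanyal (2014) to bound Fourier dimension.

## 3 Functional Backdoor Recovery

### 3.1 Victim Families and Query Budgets

Let $\mathcal H$ be a set of $H$ victims, $\mathcal Z$ a finite set of trigger candidates, and $\mathcal Y$ a finite label set with target label $0$. Throughout, the source distribution is a singleton. A *family* is then a table $O$, where $O_h(z)\in\mathcal Y$ is the label that victim $h$ returns when candidate $z$ is queried. Rows of the table may repeat.

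**Definition 1 (Functional candidates).** The ASR of $z$ on $h$ is $\mathbf 1\{O_h(z)=0\}$. For any threshold in $(0,1]$, the functional candidates of $h$ form the success set
$$F(h)=\{z\in\mathcal Z:O_h(z)=0\}.$$
We assume that every $F(h)$ is nonempty. The family has *unique triggers* if $|F(h)|=1$ for all $h$. Different victims may share a trigger.

**Definition 2 (Recovery budget).** For $\delta\in[0,1)$, the budget $Q^\star(\delta)$ is the least $q$ for which some randomized adaptive algorithm makes at most $q$ queries and, for every $h$, returns an element of $F(h)$ with probability at least $1-\delta$. The algorithm knows the table but not $h$, and it need not query its output.

Testing one functional candidate for each victim but the last shows that $Q^\star(\delta)\le H-1$. At $\delta=0$ we may restrict attention to deterministic algorithms: since $\mathcal H$ is finite, some choice of the random bits is correct for all victims. Under *binary feedback*, a query reveals only whether its response is $0$.

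### 3.2 Matched Joint Marginals

**Definition 3 ($k$-matched families).** Let $k\ge1$ and $U\sim\operatorname{Unif}(\mathcal H)$. Two families on the same victims and candidates are *$k$-matched* if both of the following hold.

1. They have the same ASR for every victim and candidate.
2. For all $z_1,\dots,z_k\in\mathcal Z$, the tuple $(O_U(z_1),\dots,O_U(z_k))$ has the same distribution in both families.

Hwang and Seok treat $k=1$. The definition also covers adaptive experiments. Each leaf of a decision tree of depth $k$ is specified by at most $k$ responses, so the tree's transcript has the same distribution in both families.

Two restrictions on any separation follow at once. With only two labels, the ASR determines the table, so three labels are necessary. Also, if $z$ is functional for $h$ alone, then
$$\Pr[O_U(z)=0,\ O_U(z')=y]=\mathbf 1\{O_h(z')=y\}/H .$$
When every victim has a private trigger, as in the main theorem of Hwang and Seok, pairwise marginals therefore determine the whole table. A separation with $k\ge2$ must let victims share triggers.

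## 4 Separation under Matched Joint Marginals

### 4.1 Construction and Exact Query Budgets

Fix integers $k\ge1$, $r\ge2$ and $m\ge2$, and put $n=\lceil\log_2m\rceil$. There are $H=2^{k-1}rm$ victims
$$h=(j,a,x),\qquad 0\le j<m,\quad 0\le a<r,\quad x\in\{0,1\}^{k-1}.$$
We call $j$ the *address* and $a$ the *type*. For each pair $(j',a')$ there is a candidate $v_{j',a'}$, and in both families
$$O_{(j,a,x)}(v_{j',a'})=\begin{cases}0,&(j',a')=(j,a),\\1,&\text{otherwise.}\end{cases}\tag{1}$$

The other candidates are *probes*. They are grouped into blocks $A_0,\dots,A_{r-1}$ and *mask blocks* $B_1,\dots,B_{k-1}$. Each block $C$ consists of probes $p_{C,0},\dots,p_{C,n}$. Let $b_1(j),\dots,b_n(j)$ be the binary digits of $j$, and let $b_0(j)=1$. Every victim has a set $\sigma(h)$ of *active* blocks, and
$$O_h(p_{C,i})=1+b_i(j)\,\mathbf 1\{C\in\sigma(h)\}.\tag{2}$$
Thus the *flag* $p_{C,0}$ tells whether $C$ is active. An active block displays the address, and an inactive block always answers $1$.

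The families differ only in their active blocks. Define
$$P_0(a)=\{A_a\},\qquad P_1(a)=\begin{cases}\{A_0,\dots,A_{r-1}\},&a=0,\\ \varnothing,&a\ne0.\end{cases}\tag{3}$$
With $e(x)=\sum_ix_i\bmod2$, set
$$\begin{aligned}\sigma^{\mathrm F}(j,a,x)&=P_{e(x)}(a)\cup\{B_i:x_i=1\},\\ \sigma^{\mathrm S}(j,a,x)&=P_{1-e(x)}(a)\cup\{B_i:x_i=1\}.\end{aligned}\tag{4}$$
Write $Q^\star_{\mathrm F}$ and $Q^\star_{\mathrm S}$ for the budgets of FAST and SLOW.

**Theorem 1 (Separation at every order).** For $k\ge1$ and $r,m\ge2$, these families are $k$-matched, use the labels $\{0,1,2\}$, and have unique triggers. Their zero-error budgets satisfy
$$Q^\star_{\mathrm F}(0)\le n+k+r-2,\qquad Q^\star_{\mathrm S}(0)=\Bigl(1-\frac1r\Bigr)\frac{H}{2^{k-1}}.$$
The first bound is an equality whenever $m=2^n>2(k+r-2)$. Under binary feedback, both zero-error budgets equal $H/2^{k-1}-1$.

The proof is in Appendix A.2. Every FAST victim has an active block, from which its address can be read. The SLOW victims with $x=0$ and $a\ne0$ have none, so their triggers must be tried one at a time. The marginals agree because $k-1$ queries are needed to learn the parity of $x$, and one further query cannot distinguish the two patterns in (3) under a uniform type.

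For $r=2$ and $m=2^n>2k$, the budgets are exactly
$$Q^\star_{\mathrm F}(0)=\log_2H,\qquad Q^\star_{\mathrm S}(0)=H/2^k.$$
For $k=2$, $r=4$ and $m=2^n\ge16$, they are $\log_2H+1$ and $3H/8$. This SLOW budget already exceeds $H/3-1$, although all pairwise marginals now agree.

At $k=1$, the probes can be absorbed into the trigger candidates. This recovers the square response table of Hwang and Seok.

**Proposition 1 (Separation with private triggers).** Let $r\ge3$, $n=\lceil\log_2m\rceil$, $m\ge r(n+1)$ and $H=rm$. There are $1$-matched families with three labels, $H$ victims and $H$ candidates such that $F(h)=\{\phi(h)\}$ for a bijection $\phi$, and
$$Q^\star_{\mathrm F}(0)\le n+r-1,\qquad Q^\star_{\mathrm S}(0)\ge(1-1/r)H-1.$$

Taking $r=\lceil\sqrt n\rceil$ gives at most $(1+o(1))\log_2H$ queries against $H-o(H)$. Appendix A.3 contains the proof.

### 4.2 Limits of the Separation

The exponential dependence on $k$ in Theorem 1 is unavoidable.

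**Theorem 2 (Upper bound on the gap).** Consider any two $k$-matched families with $H$ victims, over any finite sets of labels and candidates. Suppose that $|F(h)|\le s$ for all $h$. For every $\delta\in[0,1)$, their budgets satisfy
$$\bigl|Q^\star_{\mathrm S}(\delta)-Q^\star_{\mathrm F}(\delta)\bigr|\le\Bigl\lceil(1-\delta)\,\min\{s,4k\}\,\frac{H}{2^{k-1}}\Bigr\rceil .$$
In particular, the gap is at most $\lceil8kH/2^k\rceil$ whatever the success sets are.

An algorithm for one family already handles every row that the two tables share. It remains to find a short list containing a functional candidate for each of the other rows. Every candidate that is functional for such a row must be functional for at least $2^{k-1}$ victims, which gives the bound in terms of $s$. If the success sets are large, this count is too weak, and we bound the rank of the unshared rows instead. Appendix A.4 gives both arguments.

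### 4.3 The Optimal Gap at Fixed Failure Probability

When $r$ grows slowly, the construction meets the converse.

**Corollary 1 (Optimal gap for unique triggers).** Fix $\delta\in[0,1)$, and let $k=k(H)\ge1$ satisfy $k2^k=o(H)$. Among $k$-matched pairs with $H$ victims and unique triggers,
$$\max\bigl(Q^\star_{\mathrm S}(\delta)-Q^\star_{\mathrm F}(\delta)\bigr)=(1-\delta+o(1))\,\frac{H}{2^{k-1}}.$$
This asymptotic value is reached by pairs with three labels and $Q^\star_{\mathrm F}(\delta)\le(1+o(1))\log_2H$.

The proof is in Appendix A.5.

### 4.4 Several Triggers per Victim

The constant in Corollary 1 depends on the uniqueness of triggers. A small fraction of victims with large success sets can balance the correlations between triggers and probes. This matches one more order at asymptotically no cost.

**Proposition 2 (Separation with several triggers).** Fix $\delta\in[0,1)$, and let $k=k(H)\ge2$ satisfy $2^k=o(H)$. For all large $H$, there are $k$-matched families with $H$ victims and three labels such that
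$$Q^\star_{\mathrm F}(\delta)\le(1+o(1))\log_2H,\qquad Q^\star_{\mathrm S}(\delta)\ge(1-\delta-o(1))\,\frac{H}{2^{k-2}}.$$

At $k=2$ and $\delta=0$, the SLOW budget is $H-o(H)$, asymptotically the largest that any family can have. Appendix A.6 gives the construction. Theorem 2 shows that large success sets cannot preserve a linear gap as $k$ grows.

**Corollary 2 (Threshold for a linear separation).** Fix $\delta\in[0,1)$, let $k=k(H)\ge1$, and allow arbitrary success sets. There is a sequence of $k$-matched pairs, one for each large $H$, with
$$Q^\star_{\mathrm F}(\delta)=O(\log H)\qquad\text{and}\qquad Q^\star_{\mathrm S}(\delta)=\Omega(H)$$
if and only if $k$ is bounded. If $k=\lfloor\alpha\log_2H\rfloor$ for a fixed $\alpha\in(0,1)$, the largest gap is $H^{1-\alpha+o(1)}$.

See Appendix A.7 for the proof.

## 5 Conclusion

In the singleton-source model, ASR and joint response marginals of any fixed order leave the recovery budget undetermined between logarithmic and linear growth. For unique triggers and $k2^k=o(H)$, the largest zero-error gap is asymptotically $H/2^{k-1}$, so each additional matched order halves it.

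For arbitrary success sets, our result is asymptotically exact only when $k\le2$. For larger $k$ in the same range, the largest zero-error gap lies between $(4-o(1))H/2^k$ and $\lceil8kH/2^k\rceil$, and we do not know whether the factor $k$ is needed. Our converse does not cover randomly sampled sources.

## Reproducibility Statement

All results are theoretical, and Appendix A proves them in full. No classifiers were trained.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## References

G. Abad, E. Franch, S. Koffas, and S. Picek. Removing the trigger, not the backdoor: Alternative triggers and latent backdoors. arXiv:2603.09772, 2026.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

Y. Chen, H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017.

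P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

E. Ghorbani, S. Kamali, G. B. Khosrovshahi, and D. S. Krotov. On the volumes and affine types of trades. arXiv:1810.02296, 2018.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

J. Guo, A. Li, and C. Liu. AEVA: Black-box backdoor detection using adversarial extreme value analysis. *ICLR*, 2022.

H. L. Hwang. On the structure of $(v,k,t)$ trades. *Journal of Statistical Planning and Inference*, 13:179–191, 1986.

Y. Hwang and B. Seok. What response marginals miss: Adaptive query complexity of functional backdoor recovery. arXiv:2610.07771, 2026.

S. Javdani, Y. Chen, A. Karbasi, A. Krause, D. Bagnell, and S. Srinivasa. Near optimal Bayesian active learning for decision making. *AISTATS*, 2014.

M. Naor and A. Shamir. Visual cryptography. *EUROCRYPT*, 1994.

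S. Sanyal. Sub-linear upper bounds on Fourier dimension of Boolean functions in terms of Fourier sparsity. arXiv:1407.3500, 2014.

B. Wang, Y. Yao, S. Shan, H. Li, B. Viswanath, H. Zheng, and B. Y. Zhao. Neural Cleanse: Identifying and mitigating backdoor attacks in neural networks. *IEEE Symposium on Security and Privacy*, 2019.

H. N. Ward. Divisible codes. *Archiv der Mathematik*, 36:485–494, 1981.

## A Proofs of Results

### A.1 A General Form of the Construction

Theorem 1 and Proposition 2 use the same mechanism. A *seed* consists of a finite set $\mathcal A$ of types and disjoint finite sets $\mathcal T$ of *tags* and $\mathcal B$ of blocks. Each type $a$ has a nonempty set $T(a)\subseteq\mathcal T$ and two sets $P_0(a),P_1(a)\subseteq\mathcal B$. The seed has *order $\ell$* if, for every $I\subseteq\mathcal T\cup\mathcal B$ with $|I|\le\ell$, the count
$$\bigl|\{a\in\mathcal A:I\subseteq T(a)\cup P_e(a)\}\bigr|\tag{5}$$
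is the same for $e=0$ and $e=1$. By inclusion–exclusion, for each such $I$, the multiset of intersections $I\cap(T(a)\cup P_e(a))$ over $a\in\mathcal A$ is then independent of $e$.

Given $k\ge\ell\ge1$ and $m\ge2$, take the victims $(j,a,x)$ with $0\le j<m$, $a\in\mathcal A$ and $x\in\{0,1\}^{k-\ell}$. For each address $j'$ and tag $t$, the candidate $v_{j',t}$ returns $0$ if $j'=j$ and $t\in T(a)$, and returns $1$ otherwise. The probe blocks are those of $\mathcal B$ together with masks $B_1,\dots,B_{k-\ell}$. Their responses are given by (2) and (4), with $n=\lceil\log_2m\rceil$.

**Lemma 1.** If the seed has order $\ell$, the resulting families are $k$-matched.

*Proof.* Probes never return $0$, and the other columns are identical in the two tables. Hence the ASRs agree.

Fix $k$ queries. Suppose first that some mask block $B_i$ contains none of them. Let $x'$ be $x$ with coordinate $i$ flipped. By (4), the sets $\sigma^{\mathrm F}(j,a,x)$ and $\sigma^{\mathrm S}(j,a,x')$ differ only in $B_i$. The bijection $(j,a,x)\mapsto(j,a,x')$ therefore preserves all $k$ responses.

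Otherwise, at least $k-\ell$ queries lie in mask blocks. The remaining queries involve a set $I$ of at most $\ell$ tags and blocks. Fix $j$ and $x$. The $k$ responses are then a function of $I\cap(T(a)\cup P_e(a))$, where $e=e(x)$ in FAST and $e=1-e(x)$ in SLOW. The function is the same in both families. By (5), the responses have the same distribution for uniform $a$. Averaging over $j$ and $x$ finishes the proof. ∎

**Lemma 2.** The resulting families satisfy the following bounds.

(i) If $P_0(a)\ne\varnothing$ for every $a$, then $Q^\star_{\mathrm F}(0)\le n+k+|\mathcal B|+|\mathcal T|$.

(ii) If there are $c$ types with $P_1(a)=\varnothing$ and pairwise disjoint sets $T(a)$, then $Q^\star_{\mathrm S}(\delta)\ge(1-\delta)cm-1$.

*Proof.* (i) A FAST victim with $x\ne0$ has an active mask block, and one with $x=0$ activates $P_0(a)$. Query all flags to find an active block, read $j$ from that block, and test the candidates $v_{j,t}$.

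(ii) Consider the $cm$ SLOW victims $(j,a,0)$ of the given types. They have pairwise disjoint success sets, and each answers $1$ to every query outside its success set. Fix the random bits of an algorithm that makes at most $q$ queries, and run it with every response equal to $1$. Let $D$ consist of its queries and its output, so $|D|\le q+1$.

If one of these victims has $F(h)\cap D=\varnothing$, it produces exactly this run and receives a wrong output. Hence the algorithm is correct on at most $q+1$ of them. Averaging over the random bits gives $(1-\delta)cm\le q+1$. ∎

### A.2 Proof of Theorem 1

**Success sets and joint marginals.** Equations (1) and (2) give $F(j,a,x)=\{v_{j,a}\}$. The families come from the seed with $T(a)=\{a\}$ and the patterns (3). Under either pattern, each block is active for exactly one type. The seed therefore has order $1$, and Lemma 1 applies.

**FAST.** Query the $k-1$ mask flags. If a mask is active, read $j$ from it with $n$ queries, and determine $a$ by testing $v_{j,0},\dots,v_{j,r-2}$. If no mask is active, then $x=0$ and the only active block is $A_a$. In that case, $r-1$ flags determine $a$, and $n$ more queries give $j$. Both cases use at most $n+k+r-2$ queries.

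For the lower bound, put $d=k+r-2$ and assume $m=2^n>2d$. For each block $C$, there are $m$ FAST victims with distinct triggers whose only active block is $C$. For $C=A_a$ they are the victims $(j,a,0)$. For $C=B_i$ they are the victims $(j,1,x)$ with $x$ the $i$th unit vector.

Answer $1$ to the first $d$ queries of a correct deterministic algorithm. There are $d+1$ blocks, so some block $C$ has not been queried. Each query has excluded at most one of the $m$ victims associated with $C$. At least $m-d>m/2$ of them remain, and they require different outputs, so the algorithm cannot have stopped earlier. Every query has at most two possible responses. Separating more than $2^{n-1}$ victims therefore takes at least $n$ further queries. Thus $Q^\star_{\mathrm F}(0)\ge d+n$.

**SLOW.** Under both patterns in (3), $A_0$ is active exactly when $a=0$. Query its flag. If it is active, read $j$ and return $v_{j,0}$, for a total of $n+1\le m$ queries. Otherwise, test all but one of the $(r-1)m$ candidates $v_{j,a}$ with $a\ne0$. Hence $Q^\star_{\mathrm S}(0)\le(r-1)m$.

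Suppose that a correct deterministic algorithm uses at most $(r-1)m-1$ queries. Form the set $D$ as in Lemma 2(ii), so that $|D|\le(r-1)m$. Correctness forces $D$ to contain every $v_{j,a}$ with $a\ne0$, so $D$ contains nothing else. The victim $(0,0,0)$ answers $1$ to all these candidates. It follows the same run and receives a wrong output, a contradiction. Therefore
$$Q^\star_{\mathrm S}(0)=(r-1)m=(1-1/r)H/2^{k-1}.$$

**Binary feedback.** Probes now have constant responses. Every other query tests whether the victim's trigger equals a given one of the $rm$ triggers. Thus $rm-1$ queries are necessary and sufficient. ∎

### A.3 Proof of Proposition 1

Start from the families of Theorem 1 with $k=1$, whose victims are the pairs $(j,a)$. There are $r(n+1)\le m$ probes, so we can assign them distinct addresses $j(p)$. For a probe $p$ in block $A_a$, choose $a(p)\notin\{0,a\}$, which is possible because $r\ge3$. The victim $(j(p),a(p))$ answers $1$ to $p$ in both families.

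Change that entry to $0$, and use the modified column of $p$ as the column of $v_{j(p),a(p)}$. Do this for every probe, and then delete the probes. There are now $H$ candidates, and $F(j,a)=\{v_{j,a}\}$. Each column still has the same label counts in both tables.

For $k=1$, the FAST algorithm queries only probes. It can query their replacements instead, and stop at once if it receives $0$. It uses at most $n+r-1$ queries.

Each SLOW victim with $a\ne0$ still answers $1$ to everything except its own trigger. The argument of Lemma 2(ii) gives $Q^\star_{\mathrm S}(0)\ge(r-1)m-1$. ∎

### A.4 Proof of Theorem 2

A *$t$-trade* is a function $\Delta:\{0,1\}^N\to\mathbb Z$ such that
$$\sum_y\Delta(y)\prod_{i\in I}y_i=0\qquad\text{whenever }|I|\le t.$$
We identify $\{0,1\}^N$ with $\mathbb F_2^N$. The *mass* of a set $W$ is $\mu(W)=\sum_{y\in W}|\Delta(y)|$.

The first lemma is the classical minimum volume bound (Frankl and Pach, 1983; H. L. Hwang, 1986). We include its short proof.

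**Lemma 3.** A nonzero $t$-trade satisfies $\sum_y\max\{\Delta(y),0\}\ge2^t$.

*Proof.* The values of $\Delta$ sum to zero. This settles $t=0$ and shows that the support has at least two points. For $t\ge1$, choose a coordinate $i$ on which two support points differ. Then $y_i\Delta(y)$ and $(1-y_i)\Delta(y)$ are nonzero $(t-1)$-trades with disjoint supports. Apply induction to both. ∎

The next two lemmas are needed only for the bound that does not depend on $s$.

**Lemma 4.** Let $\Delta$ be a $k$-trade, and let $W$ be the solution set of $d\le k$ affine equations over $\mathbb F_2$. Then $\mu(W)=0$ or $\mu(W)\ge2^{k+1-d}$.

*Proof.* Put $\widehat\Delta(\xi)=\sum_y\Delta(y)(-1)^{\xi\cdot y}$, and expand
$$(-1)^{\xi\cdot y}=\prod_{i:\,\xi_i=1}(1-2y_i).$$
Terms of degree at most $k$ contribute zero to the sum. All other terms have coefficients divisible by $2^{k+1}$. Hence $2^{k+1}$ divides every $\widehat\Delta(\xi)$.

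The indicator $\mathbf 1_W$ is $2^{-d}$ times a signed sum of characters. So every value of $\widehat{\Delta\mathbf 1_W}$ is a multiple of $2^{k+1-d}$. If $\mu(W)>0$, one of these values is nonzero, and its absolute value is at most $\mu(W)$. ∎

**Lemma 5.** Let $k\ge2$, and let $\Delta$ be a $k$-trade with support $S$ and total mass $M$. Then
$$\dim_{\mathbb F_2}\operatorname{span}S\le(k-1)M/2^{k-2}.$$

*Proof.* Start with $V_0=\{0\}$. As long as $S\not\subseteq V_{i-1}$, choose $y^{(i)}\in S\setminus V_{i-1}$ to minimize
$$w_i=\mu\bigl(y^{(i)}+V_{i-1}\bigr),$$
and put $V_i=V_{i-1}\cup(y^{(i)}+V_{i-1})$. The number of steps is $\dim\operatorname{span}S$.

The added cosets are disjoint, so $\sum_iw_i\le M$. The $w_i$ are positive integers. They are nondecreasing, because
$$w_{i+1}\ge\mu\bigl(y^{(i+1)}+V_{i-1}\bigr)\ge w_i.$$
At most $M/2^{k-2}$ steps have $w_i\ge2^{k-2}$. It therefore suffices to show, for each $u\in\{0,\dots,k-3\}$, that at most $M/2^{k-2}$ steps have $2^u\le w_i<2^{u+1}$.

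These steps form an interval $J$. Suppose that $|J|>M/2^{k-2}$. Let $V$ be the subspace just before these steps and $V'$ the subspace just after them, so $\dim V'=\dim V+|J|$.

By the greedy choice, every coset of $V$ that differs from $V$ and meets $S$ has mass at least $2^u$. For $i\in J$, the set $y^{(i)}+V_{i-1}$ is a union of cosets of $V$ other than $V$, and its mass is below $2^{u+1}$. Only one of these cosets can meet $S$. Consequently,
$$S\cap V'\subseteq V\cup\bigcup_{i\in J}\bigl(y^{(i)}+V\bigr).\tag{6}$$

Put $d=k-2-u$. Draw $d$ linear forms independently and uniformly from those vanishing on $V'$, and let $W$ be their common kernel. Each point outside $V'$ lies in $W$ with probability $2^{-d}$. We can therefore fix the forms so that $\mu(W\setminus V')\le M/2^d$. Then at most $M/2^{d+u}=M/2^{k-2}$ cosets of $V$ inside $W\setminus V'$ meet $S$.

Let $E$ be the span of $V$ and $S\cap(W\setminus V')$. We have
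$$\dim E\le\dim V+M/2^{k-2}<\dim V',$$
so $y^{(i)}\notin E$ for some $i\in J$. Choose a linear form $f$ that vanishes on $E$ and has $f(y^{(i)})=1$. The vectors $y^{(i')}$, $i'\in J$, are independent modulo $V$. Hence there is also a linear form $g$ with $g(y^{(i)})=1$ that vanishes on $V$ and on the other $y^{(i')}$, $i'\in J$.

The set $W'=W\cap\{f=1\}\cap\{g=1\}$ contains $y^{(i)}$. The equation $f=1$ excludes the points of $S\cap W$ outside $V'$. By (6), the equation $g=1$ excludes all remaining points of $S$ outside $y^{(i)}+V$. Thus
$$0<\mu(W')\le w_i<2^{u+1}.$$
But $W'$ is defined by $d+2=k-u$ equations, so Lemma 4 gives $\mu(W')\ge2^{u+1}$. This is a contradiction. ∎

We now prove the theorem. By symmetry, it suffices to bound $Q^\star_{\mathrm S}(\delta)-Q^\star_{\mathrm F}(\delta)$ from above.

**Reduction to a cover.** Call a SLOW victim *new* if its row does not occur in the FAST table. A *cover* is a set $D\subseteq\mathcal Z$ that meets $F(h)$ for every new victim $h$.

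Given a cover, query a uniformly random subset of $\lceil(1-\delta)|D|\rceil$ of its elements, and return any element that answers $0$. If there is none, run an optimal FAST algorithm with fresh randomness. A new victim is recovered in the first stage with probability at least $1-\delta$. Any other victim has the same responses, and hence the same success set, as some FAST victim. It is also recovered with probability at least $1-\delta$. Therefore
$$Q^\star_{\mathrm S}(\delta)\le Q^\star_{\mathrm F}(\delta)+\lceil(1-\delta)|D|\rceil.\tag{7}$$

Choose $D$ minimal under inclusion. Then each $z\in D$ has a new victim $h_z$ with $F(h_z)\cap D=\{z\}$. In particular, $|D|\le H$.

**The associated trade.** Encode a row as the binary vector $y$ with coordinates $y_{z,c}=\mathbf 1\{O_h(z)=c\}$ for $z\in\mathcal Z$ and $c\in\mathcal Y$. Let $\Delta(y)$ be the number of SLOW victims with encoding $y$, minus the number of FAST victims with encoding $y$.

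A product of at most $k$ coordinates depends on at most $k$ responses, so $\Delta$ is a $k$-trade. Its total mass is at most $2H$, and it is positive at the encoding of every new victim.

**The bound in terms of $s$.** For $z\in D$, the function $y_{z,0}\Delta(y)$ is a $(k-1)$-trade that is nonzero at the encoding of $h_z$. By Lemma 3, $z$ is functional for at least $2^{k-1}$ SLOW victims. Counting pairs $(h,z)$ with $z\in F(h)\cap D$ gives
$$2^{k-1}|D|\le sH.$$

**The bound in terms of $k$.** For $k=1$, the estimate $|D|\le H$ suffices. For $k\ge2$, restrict the encodings of the victims $h_z$ to the coordinates $(z',0)$ with $z'\in D$. They form an identity matrix, so they are linearly independent. They also lie in the support of $\Delta$. Lemma 5 gives
$$|D|\le\frac{2(k-1)H}{2^{k-2}}\le4k\,\frac{H}{2^{k-1}}.$$
Substituting the two bounds into (7) proves the theorem. ∎

### A.5 Proof of Corollary 1

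The upper bound is Theorem 2 with $s=1$.

For the lower bound, put $L=H/2^{k-1}$. The hypothesis gives $L\to\infty$ and $k=o(L)$. Apply the construction of Section 4.1 with
$$r=\bigl\lceil\sqrt{\log_2L}\,\bigr\rceil,\qquad m=\lfloor L/r\rfloor.$$
For large $H$, we have $r,m\ge2$ and $n\le\log_2L$. Theorem 1 gives
$$Q^\star_{\mathrm F}(\delta)\le\log_2L+k+r-2=\log_2H+r-1.$$
The right side is $(1+o(1))\log_2H$, and it is also $o(L)$. Lemma 2(ii), with $c=r-1$, gives
$$Q^\star_{\mathrm S}(\delta)\ge(1-\delta)(r-1)m-1=(1-\delta-o(1))L.$$

These families have at most $H$ victims. To reach exactly $H$, add the same number of copies of one FAST row to both tables. This preserves $k$-matching and unique triggers. It leaves the FAST budget unchanged and cannot decrease the SLOW budget. ∎

### A.6 Proof of Proposition 2

**A seed of order two.** Let $r\ge2$ and $w=2^{r-2}$. Begin with blocks $A_1,\dots,A_r$ and three kinds of types.

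- For each $i$, there are $w$ *hard* types with $P_0=\{A_i\}$ and $P_1=\varnothing$.
- For each $J\subseteq\{A_1,\dots,A_r\}$, there is one *balancing* type with $P_1=J$. Its set $P_0$ consists of all $r$ blocks if $\{A_1,A_2\}\subseteq J$, and is empty otherwise.
- For each $i$, there are two *correcting* types. Type $c_i^+$ has $(P_0,P_1)=(\varnothing,\{A_i\})$, and type $c_i^-$ has $(P_0,P_1)=(\{A_i\},\varnothing)$.

Each hard or balancing type $a$ receives its own tag $t_a$, with $T(a)=\{t_a\}$. We also put $t_a$ in $T(c_i^+)$ when $A_i\in P_0(a)\setminus P_1(a)$, and in $T(c_i^-)$ when $A_i\in P_1(a)\setminus P_0(a)$. One further tag $t_*$ belongs to exactly the correcting types.

We check (5) for $|I|\le2$. If $I$ contains no block, the count does not depend on $e$.

Each block belongs to $P_0$ for $w$ hard types, $w$ balancing types and one correcting type. It belongs to $P_1$ for $2w$ balancing types and one correcting type. Each pair of distinct blocks occurs together in exactly $w$ types under either pattern.

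For $I=\{t_a,A_i\}$, only $a$, $c_i^+$ and $c_i^-$ can contribute. If $a$ contributes under exactly one pattern, then exactly one of $c_i^+$ and $c_i^-$ carries $t_a$, and it contributes under the other pattern. Otherwise neither carries $t_a$, and $a$ contributes equally. For $I=\{t_*,A_i\}$, both counts are $1$. Thus the seed has order $2$.

**Making every FAST victim active.** For $t=t_*$ and for each tag $t$ of a balancing type, add a block $C_t$. Put it in both $P_0(a)$ and $P_1(a)$ exactly when $t\in T(a)$. In (5), $C_t$ can be replaced by $t$ without changing the count, so the seed still has order $2$.

Now every $P_0(a)$ is nonempty. The $rw$ hard types still have $P_1(a)=\varnothing$ and pairwise disjoint tag sets. The number of types is $R=(r+4)w+2r$, so $rw/R\to1$ as $r\to\infty$.

**Choice of parameters.** Put $L=H/2^{k-2}$, which tends to infinity. The size of the seed depends only on $r$. Let $r\to\infty$ slowly enough that
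$$R+|\mathcal B|+|\mathcal T|\le\sqrt{\log_2L},$$
and take $m=\lfloor L/R\rfloor$. Lemma 1, with $\ell=2$, gives $k$-matched families with $2^{k-2}Rm\le H$ victims. By Lemma 2,
$$Q^\star_{\mathrm F}(\delta)\le\log_2L+k+\sqrt{\log_2L}=(1+o(1))\log_2H$$
and
$$Q^\star_{\mathrm S}(\delta)\ge(1-\delta)rwm-1=(1-\delta-o(1))L.$$
Pad both families to $H$ victims as in Appendix A.5. ∎

### A.7 Proof of Corollary 2

If $k$ is bounded, Corollary 1 supplies the required pairs. If $k$ is unbounded, pass to a subsequence on which $k\to\infty$. Whenever $Q^\star_{\mathrm F}(\delta)=O(\log H)$, Theorem 2 gives
$$Q^\star_{\mathrm S}(\delta)\le O(\log H)+8kH/2^k+1=o(H)$$
along that subsequence.

Finally, let $k=\lfloor\alpha\log_2H\rfloor$ with $0<\alpha<1$. Then $k2^k=o(H)$, so Corollary 1 gives a gap of $\Omega(H^{1-\alpha})$. Theorem 2 bounds every gap by $O(H^{1-\alpha}\log H)$. ∎
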